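# COHERENT RISK MEASURES AND STOCHASTIC DOMINANCE CONSTRAINTS AGAINST AN ADVERSARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker repeatedly mixes $K\ge2$ actions, whose bounded nonnegative losses are chosen by an adversary and revealed after each round. She wants the empirical distribution of her losses to satisfy a risk constraint asymptotically whenever some action does so in hindsight. For closed convex constraints consistent with second order dominance, we prove that this is possible if and only if the constraint is given by a single utility function. It follows that the expectation is the only law invariant coherent risk measure that can be minimized without regret. For every second order dominance constraint and every spectral risk measure, we determine up to universal constants the factor by which the constraint must be relaxed. A benchmark and its dual spectral measure have factors of the same order.

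**Key words:** *stochastic dominance, risk measures, duality, online learning, regret, expected utility, expectiles*

**Mathematics Subject Classification:** *90C15, 68W27, 91A26; 60E15, 60G42, 91B06*

## 1 Introduction

Risk aversion can be modeled by a utility function, by a coherent measure of risk, or by a stochastic dominance constraint. When the distribution of the data is known, Lagrangian duality ties these models together. Under constraint qualifications, Dentcheva and Ruszczyński showed that a solution of a dominance constrained problem is also optimal for an implied utility function [7] and for an implied spectral measure of risk [8]. Conversely, a mean-risk problem has an implied benchmark [8]. All these implied objects depend on the distribution.

Online learning dispenses with the distribution. For an expected utility criterion, one can do asymptotically as well as the best action in hindsight on every sequence of data [4]. It is natural to ask whether this guarantee extends to the other two models.

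Several particular criteria are known to fail. Even-Dar, Kearns and Wortman [9] proved this for the Sharpe ratio and for a mean-variance criterion. Mannor, Tsitsiklis and Yu [14] proved it for rewards under sample path constraints, and Azar, Feige, Feldman and Tennenholtz [1] for certain functions of vector outcomes. Rakhlin, Sridharan and Tewari [16] give general sufficient conditions for learning with nonadditive criteria. For related online problems with symmetric norm objectives, Kesselheim, Molinaro and Singla [12] obtain ratios polylogarithmic in the dimension, which in our setting would be the horizon. To our knowledge, neither the learnable risk constraints nor the price of the others have been identified.

This paper addresses both questions for finitely many actions, bounded nonnegative losses, full feedback, and a known horizon tending to infinity.

Theorem 4.3 states that a closed convex constraint consistent with second order dominance is learnable if and only if it has the form $\mathbb E[u(L)]\le1$ with one convex function $u$. No smoothness is assumed, and the decision maker may diversify. Consequently:

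- a dominance constraint is learnable exactly when the benchmark takes at most two values;
- a budget on a law invariant coherent measure is learnable exactly for expectiles and the essential supremum;
- such a measure can be minimized without regret only if it is the expectation.

Theorem 6.2 determines, within universal constants, the least factor by which a dominance constraint or a spectral risk budget must be relaxed. It covers every nonnegative integrable benchmark, every spectrum, and every number $K\ge 2$ of actions. The answer is one explicit index, shared by a benchmark and its dual spectral measure. It is bounded for an exponential benchmark and has order $(\log K)^{1/\alpha}$ for a Pareto benchmark with tail index $\alpha>1$. The strategies in this theorem come from a minimax argument, and we make no claim about their computational efficiency.

Losses are random variables on $(0,1]$ with the Lebesgue measure $P$ and expectation $\mathbb E$. The cone of nonnegative integrable losses is denoted by $\mathcal L_+$. The symbols $\mathsf P$ and $\mathsf E$ refer to randomly generated sequences of data.

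## 2 Measures of Risk and Stochastic Dominance

For $L\in\mathcal L_+$ with nonincreasing rearrangement $L^*$, and for $0<p\le1$, let

$$\Lambda(L;p)=\int_0^pL^*(s)\,ds=\min_{\eta\ge0}\big\{p\eta+\mathbb E(L-\eta)_+\big\},\qquad \mathrm{AVaR}_p(L)=\frac{\Lambda(L;p)}p. \tag{2.1}$$

We write $L\preceq Y$ if $\mathbb E(L-\eta)_+\le\mathbb E(Y-\eta)_+$ for all $\eta$, or equivalently if $\Lambda(L;\cdot)\le\Lambda(Y;\cdot)$ (see [15]). This means that the outcome $-L$ dominates $-Y$ in the second order.

Following [8], a *Kusuoka measure* is a functional

$$\rho(L)=\sup_{\mu}\int_0^1\mathrm{AVaR}_p(L)\,\mu(dp),$$

where $\mu$ ranges over a nonempty set of probability measures on $(0,1]$. The formula also applies to bounded losses of either sign, and $\rho(L+a)=\rho(L)+a$. On bounded losses these are the law invariant coherent measures of risk (see [13, 8]).

If the set consists of one measure, $\rho$ is *spectral*. Spectral measures correspond to distributions of losses $Y\in\mathcal L_+$ with $\mathbb EY=1$. With $g=\Lambda(Y;\cdot)$, the correspondence is

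$$\rho_Y(L)=\int_0^1L^*Y^*\,ds=\int_0^\infty g\big(P(L>s)\big)\,ds=\sup\big\{\mathbb E[\xi L]:\xi\in\mathcal L_+,\ \xi\preceq Y\big\}; \tag{2.2}$$

see [5]. We call $\rho_Y$ the spectral measure *dual* to the benchmark $Y$.

**Definition 2.1.** An *acceptance set* is a nonempty closed convex set $\mathcal A\subset\mathcal L_+$ which contains, together with any $L'$, all $L\in\mathcal L_+$ with $L\preceq L'$.

The main examples are

$$\mathcal A_\rho=\{L\in\mathcal L_+:\rho(L)\le1\},\qquad \mathcal D_Y=\{L\in\mathcal L_+:L\preceq Y\}.$$

The gauge $\|L\|=\inf\{c>0:L\in c\mathcal A\}$ is sublinear and monotone with respect to $\preceq$. If $\mathcal A\ne\{0\}$, then $\mathcal A$ contains a positive constant, so the gauge is finite on bounded losses.

We measure the violation of the constraint by the convex function $d(L,\mathcal A)=\inf_{A\in\mathcal A}\mathbb E|L-A|$. We also put

$$\Delta(L,L')=\sup_{\eta\ge0}\big\{\mathbb E(L-\eta)_+-\mathbb E(L'-\eta)_+\big\}.$$

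**Lemma 2.2.** *For every acceptance set, $d(L,\mathcal A)\le d(L',\mathcal A)+\Delta(L,L')$.*

*Proof.* Let $A\in\mathcal A$ and $\varepsilon=\Delta(L,A)\in[0,\mathbb EL]$. Choose $\tau\in[0,\infty]$ with $\mathbb E(L-\tau)_+=\varepsilon$. Then $\min(L,\tau)\preceq A$, and hence $d(L,\mathcal A)\le\varepsilon\le\Delta(L,L')+\mathbb E|L'-A|$. □

In particular, $d(\cdot,\mathcal A)$ is monotone, law invariant, and continuous under weak convergence of distributions on a bounded interval.

We call a Kusuoka measure *continuous* if $\rho(\mathbf 1_{(0,s]})\to0$ as $s\downarrow0$. Every spectral measure is continuous. For losses with values in $[0,M]$ and every $s>0$,

$$|\rho(L)-\rho(L')|\le s+M\rho(\mathbf 1_{\{|L-L'|>s\}}).$$

Thus a continuous $\rho$ is uniformly continuous on such losses in the $\mathcal L_1$ distance. For fixed $r>0$ and uniformly bounded $L_n\in\mathcal L_+$, it follows that

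$$d(L_n,r\mathcal A_\rho)\to0\quad\Longleftrightarrow\quad\limsup_n\rho(L_n)\le r. \tag{2.3}$$

## 3 Sequential Decisions

There are $K$ actions and $T$ rounds. In round $t$ the decision maker selects a probability vector $w_t\in\mathbb R^K$. She then observes $\ell_t\in[0,M]^K$ and loses $x_t=\langle w_t,\ell_t\rangle$. A *strategy* specifies $w_t$ as a function of $\ell_1,\dots,\ell_{t-1}$.

We identify a vector in $\mathbb R_+^T$ with a step function on $T$ equal subintervals of $(0,1]$. In this way $x=(x_t)_{t\le T}$ and $\ell(a)=(\ell_t(a))_{t\le T}$ become losses, and their distributions are the empirical ones.

**Definition 3.1.** A factor $c>0$ is *attainable* for $\mathcal A$ with $K$ actions if for all $M,\varepsilon>0$ there is $\delta>0$ such that, for every sufficiently large $T$, some strategy guarantees

$$\min_a d(\ell(a),\mathcal A)\le\delta\quad\Longrightarrow\quad d(x,c\mathcal A)\le\varepsilon \tag{3.1}$$

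for all sequences in $[0,M]^K$. The infimum of the attainable factors is denoted by $c_K(\mathcal A)$. The set $\mathcal A$ is *learnable* with $K$ actions if the factor $1$ is attainable.

Randomization does not help. By convexity of $d$, the average of a randomized strategy has a violation no larger than the expected one.

Our lower bounds use *scenario trees*. Split $(0,1]$ into consecutive intervals $I_1,\dots,I_n$ and take a finite tree with $n$ levels. Each node $v$ on level $i$ carries a measurable function $\ell^v:I_i\to[0,M]^K$. Along a path $\sigma=(v_1,\dots,v_n)$, these functions combine into losses $\ell^\sigma(a)$ on $(0,1]$. A *policy* assigns a probability vector $w_v$ to each node. Its loss $W^\sigma$ equals $\langle w_{v_i},\ell^{v_i}\rangle$ on $I_i$.

To *simulate* $\sigma$, we draw the vectors $\ell_t$ independently, using the distribution of $\ell^{v_i}$ on $I_i$ when $t/T\in I_i$. The empirical distribution of $\ell(a)$ then converges in probability to the distribution of $\ell^\sigma(a)$.

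**Lemma 3.2.**
(i) *Given a scenario tree and a strategy for each large $T$, there is a policy such that*
$$d(W^\sigma,\mathcal B)\le\limsup_{T\to\infty}\mathsf E_\sigma\, d(x,\mathcal B)$$
*for all paths $\sigma$ and all acceptance sets $\mathcal B$. Here $\mathsf E_\sigma$ refers to the simulation of $\sigma$.*

(ii) *If $c$ is attainable for $\mathcal A$ and on every path some $\ell^\sigma(a)$ belongs to $\mathcal A$, then some policy satisfies $W^\sigma\in c\mathcal A$ on all paths.*

*Proof.* Simulate $\sigma$. Let $\hat w_{v_i}$ be the average of $w_t$ over the rounds with $t/T\in I_i$, and let $\hat W^\sigma$ be the loss defined by these weights.

For fixed $\eta$, the conditional expectation of $(x_t-\eta)_+$ given the past is a convex function of $w_t$, and this function is the same throughout $I_i$. Jensen's inequality and the law of large numbers for bounded martingale differences give

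$$\mathbb E(\hat W^\sigma-\eta)_+\le\mathbb E(x-\eta)_++o(1)\quad\text{in probability}.$$

Both expectations are 1-Lipschitz in $\eta$ and vanish for $\eta\ge M$. Hence $\mathsf E_\sigma\Delta(\hat W^\sigma,x)\to0$.

The vector $\mathsf E_\sigma\hat w_v$ is the same for all paths through $v$, so these vectors form a policy. By convexity and Lemma 2.2, it satisfies $d(W^\sigma,\mathcal B)\le\mathsf E_\sigma d(x,\mathcal B)+o(1)$. A limit point of these policies proves (i).

In (ii), the premise of (3.1) holds with probability tending to one. Part (i) gives a policy with $d(W^\sigma,c\mathcal A)\le\varepsilon$ on all paths. We let $\varepsilon\downarrow0$ and use compactness again. □

## 4 The Implied Utility Function

In the next two lemmas, $\mathcal A\ne\{0\}$ is learnable with two actions. As in [9, 14], we use two periods $I_1,I_2$. Let $U,U'$ be bounded nonnegative losses vanishing outside $I_1$, and let $Z,Z'$ be such losses vanishing outside $I_2$. Consider the tree in which the two actions first lose $U$ and $U'$, and then either both lose $Z$ or both lose $Z'$. Lemma 3.2(ii) yields

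$$U+Z,\ U'+Z'\in\mathcal A\quad\Longrightarrow\quad W+Z,\ W+Z'\in\mathcal A\ \text{ for some }W\in\operatorname{conv}\{U,U'\}. \tag{4.1}$$

A diversified loss $W$ may be better than both $U$ and $U'$. We remove this advantage by moving along the boundary of $\mathcal A$ in infinitesimal steps.

**Lemma 4.1.** *Let $A,B,Z,Z'\in\mathcal L_+$ be bounded, with $A,B$ vanishing outside $I_1$ and $Z,Z'$ vanishing outside $I_2$. If*
$$A+B\in\mathcal A,\qquad\|A+Z\|<1<\|B+Z\|,\qquad B+Z'\in\mathcal A,$$
*then $A+Z'\in\mathcal A$.*

*Proof.* For $s,r\in[0,1]$ define

$$\varphi(s)=\max\{r\in[0,1]:sA+rB+Z\in\mathcal A\},$$
$$\psi(s,r)=\max\{\tau\in[0,1]:sA+rB+\tau Z'\in\mathcal A\}.$$

Both functions are well defined, concave, and nonincreasing in each variable. The assumptions give $0<\varphi(s)<1$ and $\psi(0,1)=1$. Therefore $f(s)=\psi(s,\varphi(s))$ is locally Lipschitz on $(0,1)$.

Suppose that $f'(s)<0$ at a point where both $f$ and $\varphi$ are differentiable. At $z=(s,\varphi(s))$, the directional derivative of $\psi$ in the direction $(-1,-\varphi'(s))$ equals $-f'(s)>0$. It remains positive in the direction $e=(-1,-\varphi'(s)+\gamma)$ for small $\gamma>0$. Choose $z'=z+\varepsilon e$ in the square, with $\varepsilon>0$ and $\psi(z')>\psi(z)$. By concavity, all points of the segment $[z,z']$ other than $z$ lie strictly above the graph of $\varphi$.

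Let $U,U'$ be the combinations of $A,B$ with coefficients $z,z'$. Apply (4.1) with the continuations $Z$ and $\psi(z')Z'$. The condition $W+Z\in\mathcal A$ forces $W=U$. The other condition then gives $\psi(z)\ge\psi(z')$, a contradiction.

Hence $f$ is nondecreasing on $(0,1)$. Monotonicity and concavity of $\psi$ give $f(s)\ge\psi(s,1)\ge1-s$, so $f\equiv1$ there. Thus $sA+Z'\in\mathcal A$ for every $s<1$, and $\mathcal A$ is closed. □

Let $\mathcal N$ be the set of finitely supported measures $\mu$ on $(0,\infty)$ with total mass $|\mu|<1$. We regard them as distributions of losses, with the missing mass placed at zero. The symbol $\|\mu\|$ denotes the gauge of such a loss.

**Lemma 4.2.** *For $\mu,\nu\in\mathcal N$, the number $\|(\mu+\nu)/2\|$ lies between $\|\mu\|$ and $\|\nu\|$.*

*Proof.* Suppose not. Let $J$ be the open interval between $\|(\mu+\nu)/2\|$ and the nearer of the other two numbers.

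For large $n$, the measure $(\mu+\nu)/n$ is stochastically smaller than any fixed element of $\mathcal N$ that charges the largest support point of $\mu+\nu$. This point is charged by $(\mu+\nu)/2$ and by at least one of $\mu,\nu$. We can therefore choose an even $n$ with

$$\|(\mu+\nu)/n\|\le\inf J,\qquad (|\mu|+|\nu|)/n+\max(|\mu|,|\nu|)\le1.$$

Put $\mu_i=(1-i/n)\mu+(i/n)\nu$. Select a point of $J$ different from all $\|\mu_i\|$. After dividing all loss values by this number, we may assume that it equals $1$. The sequence $\|\mu_i\|-1$ changes sign in both directions, so for some $i,j<n$,

$$\|\mu_i\|<1<\|\mu_{i+1}\|,\qquad\|\mu_j\|>1>\|\mu_{j+1}\|.$$

Let $I_1$ have length $(|\mu|+|\nu|)/n$. On it, take $A,B$ with disjoint supports and distributions $\mu/n,\nu/n$. On $I_2$, take $Z,Z'$ with distributions $\mu_i-\mu/n$ and $\mu_j-\mu/n$. Then $A+B\in\mathcal A$, and the losses $A+Z$, $B+Z$, $A+Z'$, $B+Z'$ have distributions $\mu_i,\mu_{i+1},\mu_j,\mu_{j+1}$. This contradicts Lemma 4.1. □

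We can now characterize the learnable constraints. The separation step in the proof follows an idea of Weber [18]; see also [6].

**Theorem 4.3.** *For an acceptance set $\mathcal A$ the following statements are equivalent.*

(i) *$\mathcal A$ is learnable with two actions.*

(ii) *$\mathcal A$ is learnable with any finite number of actions.*

(iii) *There is a convex, nondecreasing, lower semicontinuous function $u:[0,\infty)\to[0,\infty]$ with $u(0)=0$ such that*
$$\mathcal A=\{L\in\mathcal L_+:\mathbb E[u(L)]\le1\}. \tag{4.2}$$

*Proof.* Clearly (ii) implies (i).

Assume (i). If $\mathcal A=\{0\}$, take $u=\infty$ on $(0,\infty)$. Otherwise let $b=\sup\{\operatorname{ess\,sup}L:L\in\mathcal A\}\in(0,\infty]$. For a finite set $S\subset(0,b)$, let $\mathcal N_S\subset\mathbb R^S$ consist of the elements of $\mathcal N$ supported on $S$, and let $C_S$ be its acceptable part.

The set $C_S$ is relatively closed. It contains all measures of sufficiently small mass, because $\max S<b$. By Lemma 4.2, both $C_S$ and $\mathcal N_S\setminus C_S$ are midpoint convex. As they are relatively closed and relatively open, respectively, both are convex.

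If $C_S=\mathcal N_S$ for all $S$, put $u=0$ on $[0,b)$. Otherwise the complement is nonempty for all $S$ containing some $S_0$. For such $S$, separation gives $u_S\ne0$ and $\beta$ with $\langle u_S,\mu\rangle\le\beta$ on $C_S$ and $\langle u_S,\mu\rangle\ge\beta$ on the complement. Since $0\in C_S$, we have $\beta\ge0$. If $\beta=0$, then $u_S\le0$, and the relatively open complement lies in a hyperplane, which is impossible. So we may take $\beta=1$.

If $\mu\in\mathcal N_S$ and $\langle u_S,\mu\rangle\le1$, then $\tau\mu\in C_S$ for $0\le\tau<1$, and hence $\mu\in C_S$. Therefore

$$C_S=\{\mu\in\mathcal N_S:\langle u_S,\mu\rangle\le1\}.$$

The bounding hyperplane meets the interior of $\mathcal N_S$, so $u_S$ is unique. The vectors $u_S$ are thus restrictions of one function $u$ on $(0,b)$. Put $u(0)=0$.

Take an interior point $\mu$ of $\mathcal N_S$ with $\langle u_S,\mu\rangle=1$. Acceptability is preserved when a small mass is moved to a lower point of $S\cup\{0\}$. It is also preserved when small masses are moved from two points to an intermediate one without changing the mean. Hence $u$ is nondecreasing and convex on $[0,b)$, and so continuous there.

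In either case, if $b<\infty$, put $u(b)=u(b-)$ and $u=\infty$ on $(b,\infty)$. Every $L\in\mathcal L_+$ with $L\le b$ is an increasing almost sure limit of losses with distributions in the sets $\mathcal N_S$. It belongs to $\mathcal A$ if and only if all of them do. By monotone convergence, this is equivalent to $\mathbb E[u(L)]\le1$. If $P(L>b)>0$, both conditions fail. This proves (iii).

Now assume (iii), and fix $K,M,\varepsilon$. The functions $u_n(s)=\min_{0\le r\le s}\{u(r)+n(s-r)\}$ are convex and $n$-Lipschitz, and they increase to $u$. For some $n$,

$$0\le L\le M,\quad\mathbb E[u_n(L)]\le1+1/n\quad\Longrightarrow\quad d(L,\mathcal A)\le\varepsilon.$$

Indeed, a weak limit of counterexamples would satisfy both $\mathbb E[u(L)]\le1$ and $d(L,\mathcal A)\ge\varepsilon$.

Apply the exponential weights method to the numbers $u_n(\ell_t(a))\in[0,nM]$. Its weighted average loss exceeds the average loss of the best action by at most $nM\sqrt{\ln K/(2T)}$ [4, Thm. 2.2]. Under the premise of (3.1), convexity of $u_n$ gives

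$$\mathbb E[u_n(x)]\le1+n\delta+nM\sqrt{\ln K/(2T)}.$$

This is at most $1+1/n$ for small $\delta$ and large $T$, which proves (ii). □

For $\beta\ge1$, the *expectile* $e_\beta(L)$ is the solution $e$ of $\beta\,\mathbb E(L-e)_+=\mathbb E(e-L)_+$. In particular $e_1=\mathbb E$. The special place of expectiles among coherent measures is known from the theory of elicitability [6, 19]. We include the short argument that we need.

**Corollary 4.4.** *Let $K\ge2$.*

(i) *The set $\mathcal D_Y$ is learnable if and only if the distribution of $Y$ has at most two support points.*

(ii) *For a Kusuoka measure $\rho$, the set $\mathcal A_\rho$ is learnable if and only if $\rho$ coincides on bounded losses with an expectile or with the essential supremum.*

*Proof.* Actions can be duplicated, so learnability with $K$ actions implies learnability with two. It remains to decide when (4.2) holds.

(i) If $Y$ takes the values $a\le b$, then $L\preceq Y$ means that $L\le b$ and $\mathbb E(L-a)_+\le\mathbb E(Y-a)_+$. This has the form (4.2).

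Suppose that the distribution $P_Y$ has support points $a<b<b'$. Let $\mu$ be its conditional distribution on a small neighborhood of $b$. Let $\nu$ be a mixture of its conditional distributions near $a$ and near $b'$, with a small positive weight on the latter. Then $\nu$ has a smaller mean and a larger supremum than $\mu$. For small $s>0$, both $P_Y\pm s(\mu-\nu)$ are distributions, and neither belongs to $\mathcal D_Y$. Their average does, which excludes (4.2).

(ii) For $e_\beta$ take $u(s)=\min(s,1)+\beta(s-1)_+$. For the essential supremum take $u=0$ on $[0,1]$ and $u=\infty$ elsewhere.

Conversely, (4.2) implies that for bounded $N$ and small $s>0$,

$$\rho(N)\le0\iff\mathbb E[u(1+sN)]\le1.$$

If $u=\infty$ on $(1,\infty)$, then $\rho$ is the essential supremum. Otherwise $u$ is continuous at $1$, and so $u(1)=1$ and $u'_-(1)\ge1$. With $\beta=u'_+(1)/u'_-(1)$,

$$\mathbb E[u(1+sN)]=1+s\,u'_-(1)\big(\beta\,\mathbb EN_+-\mathbb EN_-\big)+o(s).$$

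Hence $e_\beta(N)<0$ implies $\rho(N)\le0$, and $e_\beta(N)>0$ implies $\rho(N)>0$. Translation gives $\rho=e_\beta$. □

When no budget is given in advance, expectiles with $\beta>1$ fail as well.

**Corollary 4.5.** *Let $\rho$ be a Kusuoka measure and $K\ge2$. There are strategies with*
$$\rho(x)\le\min_a\rho(\ell(a))+o(1)\quad\text{as }T\to\infty,$$
*uniformly over all sequences in $[0,1]^K$, if and only if $\rho=\mathbb E$ on bounded losses.*

*Proof.* Exponential weights achieve this for $\mathbb E$. Conversely, suppose that such strategies exist. We may take $K=2$, and by homogeneity any bound $M$ on the losses.

Assign loss $1$ in the first round to an action with weight at least $1/2$, and let all other losses be zero. This shows that $\rho(\mathbf 1_{(0,1/T]})\to0$, so $\rho$ is continuous. By (2.3), $\mathcal A_\rho$ is learnable, and hence $\rho=e_\beta$.

Suppose that $\beta>1$, and choose $s\in(0,1)$ with $\beta(1-s)>1+s$. Let $N$ equal $1-s$ and $-1-s$ on the two halves of $I_1=(0,\frac12]$, and zero on $I_2$. Then $\rho(N)>0$. On $I_1$ let the actions lose $2+N$ and $2$. On $I_2$ let either both lose $2$ or both lose $6$.

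By Lemma 3.2(i) and (2.3), some policy satisfies $\rho(W^\sigma)\le\min_a\rho(\ell^\sigma(a))$ on both paths. Let $w$ be its weight on the first action in $I_1$. On the first path $2+w\rho(N)\le2$, so $w=0$. On the second path the actions have risks $(6\beta+2-s)/(1+\beta)$ and $(6\beta+2)/(1+\beta)$, so $w\ne0$. This is a contradiction. □

## 5 The Index of a Benchmark

We now ask how far a constraint that is not learnable must be relaxed. Fix $K\ge2$ and $Y\in\mathcal L_+$ with $\mathbb EY=1$. The normalization is harmless, since scaling an acceptance set does not change $c_K$. Put $g=\Lambda(Y;\cdot)$ and $\bar y=\operatorname{ess\,sup}Y$. The function $g$ is continuous, concave and nondecreasing, with $g(0)=0$, and $g(p)/p\uparrow\bar y$ as $p\downarrow0$.

We use a standard discretization of concave functions (see [11]). Set $p_0=1$, and let $p_{h+1}$ be the largest $p\in(0,p_h]$ such that

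$$g(p)\le\tfrac14\,g(p_h)\qquad\text{and}\qquad g(p)/p\ge4\,g(p_h)/p_h. \tag{5.1}$$

If there is no such $p$, the sequence stops. We have $p_{h+1}\le p_h/16$.

At $p=p_{h+1}$, one of the inequalities in (5.1) is an equation. Put $r_h=p_h$ if the first one is, and $r_h=p_{h+1}$ otherwise. In both cases

$$g(r_h)\max(1,p/r_h)\le4g(p)\quad\text{for }p_{h+1}\le p\le p_h. \tag{5.2}$$

If the sequence stops at $p_H$, then $\bar y\le4g(p_H)/p_H$, and so

$$p\,\bar y\le4g(p)\quad\text{for }p\le p_H. \tag{5.3}$$

For integers $k\ge1$ define

$$R_h(k)=\frac{\mathrm{AVaR}_{p_h/k}(Y)}{\mathrm{AVaR}_{p_h}(Y)}=\frac{k\,g(p_h/k)}{g(p_h)}\in[1,k].$$

**Definition 5.1.** The *index* $\Theta_K(Y)$ is the supremum of $1$ and of the numbers $\min_{h\in J}R_h(k)$, where $1\le k\le\log_2K$ and $J$ is a set of $2^k$ indices of the sequence $(p_h)$.

The index is large when dividing the risk level by $k$ substantially raises the Average Value at Risk at exponentially many separated levels. The lower bound below adapts the halving argument for load balancing of Azar, Naor and Rom [2].

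**Lemma 5.2.** *Both $c_K(\mathcal D_Y)$ and $c_K(\mathcal A_{\rho_Y})$ are at least $\Theta_K(Y)/16$.*

*Proof.* Let $c$ be attainable. Constant losses equal to $1$ show that $c\ge1$. It remains to consider $2\le k\le\log_2K$ and $2^k$ indices with $R_h(k)\ge\theta$, and to prove that $c\ge\theta/16$.

Put $n=\lfloor k/2\rfloor\ge k/3$. Since $2^k/k\ge2^n$, we can keep $2^n$ of these indices with mutual distances at least $k$. For them, set $q_h=p_h/k$ and $z_h=g(q_h)/q_h$. If $h<h'$ are kept, then $q_{h'}\le p_{h+k}<p_{h+k-1}\le q_h$. By (5.1), $g(q_{h'})\le g(q_h)/4$ and $z_{h'}\ge4z_h$. For any sets $E_h$ of measure $q_h$, we obtain

$$\Lambda\Big(\sum_hz_h\mathbf 1_{E_h};p\Big)\le\sum_{q_h\le p}g(q_h)+p\sum_{q_h>p}z_h\le\tfrac83\,g(p).$$

In other words,

$$\tfrac38\sum_hz_h\mathbf 1_{E_h}\preceq Y. \tag{5.4}$$

Relabel the kept indices by the words in $\{0,1\}^n$. Use the same words for actions, making any remaining actions copies of these. Take $n$ equal intervals $I_i$ and sets $E_{h,i}\subset I_i$ of measure $q_h$. The nodes on level $i$ are the words $v$ of length $i-1$. Each $\sigma\in\{0,1\}^n$ determines a path.

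*The dominance constraint.* For $j\in\{0,1\}$, let $B_{v,j}$ be the sum of $\frac38z_h\mathbf 1_{E_{h,i}}$ over the words $h$ beginning with $(v,j)$. At the node $v$, action $a$ loses $B_{v,1-a_i}$. On the path $\sigma$, the loss of action $\sigma$ contains each $h$ at most once. It is acceptable by (5.4).

Take a policy from Lemma 3.2(ii). At the node $v$, its loss is a convex combination of $B_{v,0}$ and $B_{v,1}$. Choose $\sigma_1,\dots,\sigma_n$ successively so that $B_{v,\sigma_i}$ has coefficient at least $1/2$. Then $W^\sigma\ge\frac3{16}z_\sigma$ on a set of measure $nq_\sigma\le p_\sigma$. Hence

$$c\,g(p_\sigma)\ge\Lambda(W^\sigma;p_\sigma)\ge\tfrac3{16}\,n\,g(q_\sigma)\ge\tfrac{\theta}{16}\,g(p_\sigma).$$

*The spectral measure.* At the node $v$, action $a$ now loses $\mathbf 1_{E_{h,i}}/g(p_h)$, where $h=(v,a_i,\dots,a_n)$. On the path $\sigma$, action $\sigma$ has risk $g(nq_\sigma)/g(p_\sigma)\le1$.

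A policy from Lemma 3.2(ii) induces at $v$ a probability distribution on the words $h$ beginning with $v$. Choose $\sigma_i$ successively so that the words beginning with $(v,1-\sigma_i)$ have total weight at least $1/2$. For $h\ne\sigma$, let $i(h)$ be the first position where $h$ and $\sigma$ differ, and let $\omega_h$ be the weight of $h$ on level $i(h)$. Then $\sum_h\omega_h\ge n/2$. We use in (2.2) the function $\xi=\frac38\sum_{h\ne\sigma}z_h\mathbf 1_{E_{h,i(h)}}$, which is admissible by (5.4). This gives

$$c\ge\mathbb E[\xi W^\sigma]\ge\frac38\sum_{h\ne\sigma}\omega_h\frac{g(q_h)}{g(p_h)}\ge\frac38\cdot\frac n2\cdot\frac\theta k\ge\frac\theta{16}.\qquad\square$$

## 6 The Implied Relaxation Factor

For the upper bound we let the adversary draw the sequence at random, and we weight the actions by their posterior probabilities of being the acceptable one. This use of the minimax theorem and of an entropy bound follows [3, 17]. The main task is to estimate the risk of the resulting losses.

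**Lemma 6.1.** *On a finite probability space, let $\ell_1,\dots,\ell_T\in\mathbb R_+^K$ be adapted to a filtration $(\mathcal F_t)$. Let $a^*$ be a random action such that $\ell(a^*)$ always belongs to an acceptance set $\mathcal A$ with gauge $\|\cdot\|$. Put*
$$\pi_t(a)=\mathsf P(a^*=a\mid\mathcal F_t),\qquad y_t=\langle\pi_t,\ell_t\rangle=\mathsf E[\ell_t(a^*)\mid\mathcal F_t].$$
*Then $\mathsf E\|y\|\le1+\ln K$. If $\mathcal A$ is $\mathcal D_Y$ or $\mathcal A_{\rho_Y}$, then also $\mathsf E\|y\|\le75\,\Theta_K(Y)$.*

*Proof.* Discard outcomes of probability zero. Replace $\ell_t(a)$ by zero whenever $\pi_t(a)=0$; this changes neither $y$ nor $\ell(a^*)$. Up to the last time at which $\pi_t(a)>0$, the sequence $\ell(a)$ agrees with an acceptable sequence, and afterwards it vanishes. So we may assume that $\ell(a)\in\mathcal A$ for every $a$.

By Doob's inequality, the expected maximum of a $[0,1]$-valued martingale with mean $m$ is at most

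$$\int_0^1\min(1,m/s)\,ds=m(1-\ln m). \tag{6.1}$$

Hence $G=\sum_a\max_t\pi_t(a)$ satisfies $\mathsf EG\le1+\ln K$. Since $\|y\|\le G$, the first assertion follows.

Write $\Theta=\Theta_K(Y)$ and $\kappa=\lfloor\log_2K\rfloor$. Let $k_h$ be the largest $k\le\kappa$ with $R_h(k)\le\Theta$. If $k_h=k<\kappa$, then $R_h(k+1)>\Theta$. By Definition 5.1, this happens for fewer than $2^{k+1}$ indices $h$. Consequently,

$$\sum_{h:\,k_h<\kappa}e^{-2k_h}\le\sum_{k\ge1}2^{k+1}e^{-2k}<\tfrac34,\qquad\frac{\mathsf EG}\kappa\le1+2\ln2<2.4. \tag{6.2}$$

*The dominance constraint.* Let $\eta_h$ attain the minimum in (2.1) for $Y$ at the level $p_h/k_h$, and put $b_h=\mathbb E(Y-\eta_h)_+$. Define

$$\Gamma_h=\frac1{Tb_h}\sum_t\sum_a\pi_t(a)(\ell_t(a)-\eta_h)_+.$$

If $b_h=0$, the sum vanishes and we set $\Gamma_h=0$. Then $\Gamma_h\le G$, and convexity gives $\mathbb E(y-\eta_h)_+\le b_h\Gamma_h$.

We have $\Gamma_h=\sum_t\mathsf E[U_t\mid\mathcal F_t]$ for random variables $U_t\ge0$ with $\sum_tU_t\le1$. We recall the classical energy estimate [10]. If $S_t$ denotes the sum of the first $t$ conditional expectations, then

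$$\mathsf E\,\Gamma_h^j\le j\,\mathsf E\sum_tS_t^{j-1}\mathsf E[U_t\mid\mathcal F_t]=j\,\mathsf E\sum_tS_t^{j-1}U_t\le j\,\mathsf E\,\Gamma_h^{j-1}.$$

Thus $\mathsf E\,\Gamma_h^j\le j!$ and $\mathsf Ee^{\Gamma_h/2}\le2$. As $s_+\le e^{s/2}$, it follows that $\mathsf E(\Gamma_h-4k_h)_+\le2e^{-2k_h}$. The variable $V=\max(1,\sup_h\Gamma_h/k_h)$ satisfies

$$V\le4+G/\kappa+\sum_{h:\,k_h<\kappa}(\Gamma_h-4k_h)_+,$$

so $\mathsf EV\le8$ by (6.2). Formula (2.1) gives

$$\Lambda(y;p_h)\le p_h\eta_h+b_h\Gamma_h\le Vk_h\,g(p_h/k_h)\le V\Theta\,g(p_h).$$

By (5.2), for $p_{h+1}\le p\le p_h$,

$$\Lambda(y;p)\le\max(1,p/r_h)\,\Lambda(y;r_h)\le4V\Theta\,g(p).$$

If the sequence stops at $p_H$, the same bound for $p\le p_H$ follows from $y\le\bar y$ and (5.3). Hence $\|y\|\le4V\Theta$ and $\mathsf E\|y\|\le32\,\Theta$.

*The spectral measure.* We split the losses into pieces that are again adapted. For $s>0$ let

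$$N_t(a,s)=\tfrac1T\,\#\{\tau\le t:\ell_\tau(a)>s\}.$$

Let $\ell^h_t(a)$ be the Lebesgue measure of the set of $s\in(0,\ell_t(a))$ with $N_t(a,s)\in(p_{h+1},p_h]$. If the sequence stops at $p_H$, define $\ell^\dagger_t(a)$ in the same way using the interval $(0,p_H]$; otherwise put $\ell^\dagger=0$. With $y^h_t=\langle\pi_t,\ell^h_t\rangle$ and $y^\dagger_t=\langle\pi_t,\ell^\dagger_t\rangle$, we have $y=y^\dagger+\sum_hy^h$.

Define

$$\lambda_h(a)=\frac37\int_{\{s:\,N_T(a,s)>p_{h+1}\}}g\big(\min(N_T(a,s),p_h)\big)\,ds.$$

By (5.1), for fixed $s$ the integrands sum over $h$ to at most $(1+\frac43)\,g(N_T(a,s))$. Hence (2.2) gives $\sum_h\lambda_h(a)\le\rho_Y(\ell(a))\le1$.

A value $s$ contributes to $\ell^h(a)$ only if $N_T(a,s)>p_{h+1}$. It then contributes in a fraction at most $\min(N_T(a,s),p_h)$ of the rounds. Therefore (5.2) yields

$$g(r_h)\max_t\ell^h_t(a)\le10\lambda_h(a),\qquad\frac{g(r_h)}{r_h}\,\mathbb E[\ell^h(a)]\le10\lambda_h(a). \tag{6.3}$$

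Put $m_h=\mathsf E\lambda_h(a^*)$ and $Q_h=\frac1{10}g(r_h)\max_ty^h_t$. Then $\sum_hm_h\le1$. We use the first inequality in (6.3) in two ways.

First, $Q_h\le\sum_a\lambda_h(a)\max_t\pi_t(a)$, and so $\sum_hQ_h\le G$.

Second, $\ell^h$ is adapted, and so $Q_h\le\max_t\mathsf E[\lambda_h(a^*)\mid\mathcal F_t]$. By (6.1) and the tangent inequality for a concave function,

$$\mathsf EQ_h\le m_h(1-\ln m_h)\le2km_h+e^{-2k}\quad\text{for every }k. \tag{6.4}$$

Since $g(p)\le g(q)(1+p/q)$, formula (2.2) implies, for every $q\in(0,1]$,

$$\rho_Y(y^h)\le g(q)\max_ty^h_t+\frac{g(q)}q\,\mathbb E[y^h].$$

Let $j_h=k_i$, where $r_h=p_i$, and take $q=r_h/j_h$. Then $g(q)\le\Theta g(r_h)/j_h$. The second inequality in (6.3) gives

$$\mathsf E\,\rho_Y(y^h)\le10\,\Theta\,(\mathsf EQ_h/j_h+m_h).$$

We sum over $h$. The terms $\mathsf EQ_h/j_h$ with $j_h=\kappa$ contribute at most $\mathsf EG/\kappa<2.4$. Each $p_i$ equals $r_h$ for at most two indices $h$. By (6.4) and (6.2), the terms with $j_h<\kappa$ therefore contribute at most $2+\frac32$. Thus $\sum_h\mathsf E\,\rho_Y(y^h)\le69\,\Theta$.

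Finally, if the sequence stops, (5.3) gives

$$\mathsf E\,\rho_Y(y^\dagger)\le\bar y\;\mathsf E\,\mathbb E[\ell^\dagger(a^*)]\le\mathsf E\int_0^\infty\bar y\,\min(N_T(a^*,s),p_H)\,ds\le4.$$

Subadditivity of $\rho_Y$ completes the proof. □

**Theorem 6.2.** *Let $K\ge2$ and $Y\in\mathcal L_+$ with $\mathbb EY=1$. Both for $\mathcal A=\mathcal D_Y$ and for $\mathcal A=\mathcal A_{\rho_Y}$,*

$$\tfrac1{16}\,\Theta_K(Y)\le c_K(\mathcal A)\le150\,\Theta_K(Y).$$

*For every continuous Kusuoka measure $\rho$, we have $c_K(\mathcal A_\rho)\le2(1+\ln K)$.*

*Proof.* The lower bound is Lemma 5.2. Let $C$ be $75\,\Theta_K(Y)$ or $1+\ln K$, according to the assertion being proved. Fix $c>2C$ and $M,\varepsilon>0$.

For a loss $L$, put $L'=\min(L,\bar y)$ in the dominance case and $L'=L$ otherwise. We claim that for sufficiently small $\delta$,

$$0\le L\le M,\quad d(L,\mathcal A)\le\delta\quad\Longrightarrow\quad\|L'\|\le2,\quad\mathbb E|L-L'|\le\delta. \tag{6.5}$$

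For risk measures this follows from (2.3). In the dominance case, the premise gives $\mathbb E(L-L')\le\delta$ and

$$\Lambda(L';p)\le\min\big\{g(p)+\delta,\ p\min(M,\bar y)\big\}.$$

The second term is at most $2g(p)$ for all $p$ below some $p^*>0$. The first is at most $2g(p)$ for $p\ge p^*$, provided that $\delta\le g(p^*)$. This proves (6.5).

Let $\mathcal S$ be the finite set of sequences with entries in $\varepsilon\mathbb Z\cap[0,M]$ that satisfy the premise of (3.1). Consider the continuous convex function

$$\Phi(x)=\inf_{y\in\mathbb R_+^T}\Big\{\|y\|+\frac c\varepsilon\,\mathbb E|x-y|\Big\}.$$

Take any distribution on $\mathcal S$. Let $\mathcal F_t$ be generated by $\ell_1,\dots,\ell_t$, and let $a^*$ be the first action with $d(\ell(a),\mathcal A)\le\delta$. Use the strategy $w_t=\pi_{t-1}$, and compare its losses with $y_t=\langle\pi_t,\ell'_t\rangle$.

By (6.5) and Lemma 6.1, $\mathsf E\|y\|\le2C$. The expected relative entropies of $\pi_t$ with respect to $\pi_{t-1}$ sum to at most the entropy of $a^*$. Pinsker's inequality therefore gives $\mathsf E\sum_t|\pi_t-\pi_{t-1}|_1^2\le2\ln K$. Using (6.5) again,

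$$\mathsf E\,\Phi(x)\le2C+\frac c\varepsilon\Big(\delta+M\sqrt{2\ln K/T}\Big).$$

For small $\delta$ and large $T$, the right hand side is less than $c$, and it does not depend on the distribution.

The strategies on $\mathcal S$ form a compact convex set, and $x$ depends linearly on the strategy. By the minimax theorem, one strategy satisfies $\Phi(x)<c$ on all of $\mathcal S$. This implies $d(x,c\mathcal A)\le\varepsilon$.

For a general sequence, apply this strategy to the losses rounded down to the grid. Rounding preserves the premise of (3.1) and changes each $x_t$ by at most $\varepsilon$. Hence $d(x,c\mathcal A)\le2\varepsilon$, and $c$ is attainable. □

The same index governs the minimization of a spectral measure without a prescribed budget.

**Corollary 6.3.** *Let $r_K$ be the infimum of the numbers $r>0$ for which some strategies guarantee*
$$\rho_Y(x)\le r\min_a\rho_Y(\ell(a))+o(1)$$
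*uniformly over all sequences in $[0,1]^K$. Then $\Theta_K(Y)/16\le r_K\le600\,\Theta_K(Y)$.*

*Proof.* By (2.3), $r_K\ge c_K(\mathcal A_{\rho_Y})$.

Let $c>c_K(\mathcal A_{\rho_Y})$, and consider the budgets $b=1,\frac12,\dots,2^{-n}$. By scaling and (2.3), for large $T$ each budget has a strategy which ensures $\rho_Y(x)\le cb$ whenever some action has risk at most $b$.

Let $m_t$ be the least risk of an action when all losses after round $t$ are replaced by zero. In round $t$, follow the strategy with the smallest budget $b\ge m_{t-1}$. Each budget is used on an interval of rounds. Apart from its last round, the losses on this interval coincide with the losses of that strategy on a truncated sequence meeting the budget. Their risk is therefore at most $cb$. The largest budget used is at most $\max(2m_T,2^{-n})$. By subadditivity,

$$\rho_Y(x)\le4c\,m_T+2^{1-n}c+(n+1)\,g(1/T).$$

Letting $n$ increase sufficiently slowly with $T$, we obtain $r_K\le4c$. □

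Let us consider some special cases.

*Pareto benchmarks.* If $g(p)=p^{1-1/\alpha}$ with $\alpha>1$, the sequence $(p_h)$ is infinite and $R_h(k)=k^{1/\alpha}$. Hence $\Theta_K(Y)=\lfloor\log_2K\rfloor^{1/\alpha}$. Neither this constraint nor its dual, the power distortion measure, admits a factor independent of $K$.

*The exponential benchmark.* Here $g(p)/p=1-\ln p$, and (5.1) gives $R_h(k)\le1+4^{-h}\ln k$. Every set of $2^k$ indices contains some $h\ge2^k-1$. Thus $\Theta_K(Y)\le2$ for all $K$.

*Bounded benchmarks.* If $Y\le D$, there are at most $1+\log_4D$ indices. Therefore $\Theta_K(Y)\le\max\{1,\log_2(1+\log_4D)\}$ for all $K$.

*The worst case.* For $g(p)=2/(2-\ln p)$, we have $R_h(k)\to k$ as $h\to\infty$, so $\Theta_K(Y)=\lfloor\log_2K\rfloor$. The general bound for continuous Kusuoka measures in Theorem 6.2 is therefore of the best possible order. We have not determined the order of $c_K(\mathcal A_\rho)$ for each individual nonspectral measure.
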